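\documentclass[11pt]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=28mm]{geometry}
\usepackage{enumerate}

\newcommand{\cond}{\mathbf{C}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Lin}{Lin}

\theoremstyle{plain}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}[defn]{Remark}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{eg}[defn]{Example}

\begin{document}

\title[Neutrality and ties]{Neutrality and ties in votewise distance rationalization of Condorcet rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A natural way to rank candidates is to alter the ballots as little as possible until the majority relation is a linear order, and to return that order. Each metric on rankings, together with a norm that combines the voters' costs, gives such a rule. We ask whether neutrality of the metric, usually regarded as a protection against large sets of ties, can instead force them.

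It can. For five or more candidates we construct a single open subset of the vote simplex on which all sufficiently large elections are tied, for every neutral metric and every symmetric monotone norm. This persists for qualified majorities slightly above one half, whose consensus sets are neutral, convex and separated. For the $\ell^p$ norms with $p<\infty$ and simple majorities, every neutral metric gives an open set of ties with four candidates, and no metric does so with three. For the same norms and any number of candidates, almost every metric gives a rule whose ties on the simplex lie in finitely many hyperplanes.

Giving up neutrality has a price. With five or more candidates, every metric and every symmetric monotone norm give a rule that sometimes selects a ranking with the Condorcet winner in second place.
\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

This paper concerns two demands on a rule for ranking candidates: that it treat the candidates alike, and that it rarely tie.

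A \emph{distance rationalizable} rule is specified by a consensus, which fixes the outcome of certain elections, and a distance, which sends every other election to its nearest consensus elections. The \emph{votewise} distances of Elkind, Faliszewski and Slinko \cite{EFS} measure the change in each ballot by a metric on rankings and combine the results by a norm. Dodgson's rule arises in this way from the existence of a Condorcet winner. The corresponding consensus for rankings requires the majority relation to be a linear order. It is defined in \cite{HW2}, together with versions for qualified majorities and for the top $s$ places.

Hadjibeyli and Wilson \cite{HW1} related votewise distances to Wasserstein distances on the vote simplex. They studied when the set of ties is \emph{large}, meaning that it contains a ball. They showed that this does not happen for the unanimity consensuses and $\ell^p$-votewise metrics with $p<\infty$, and their main examples of large tied sets use a pseudometric or a non-neutral consensus. They therefore recommended metrics, and consensus sets that are neutral, convex, separated and meet the boundary of the simplex. They knew no natural rule of this kind with a large tied set.

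In that analysis neutrality is a remedy for ties. We ask whether it can be their cause: \emph{is there a natural consensus for which almost every metric gives a decisive rule, but no neutral metric does?} We show that the Condorcet ranking consensus is one.

The closest rules we know of come from judgment aggregation. Miller and Osherson \cite{MO} proposed moving to the nearest profile with a consistent majority. The version corresponding to the swap metric is studied in \cite{LS,LPSTV}. It is shown there to differ from Dodgson's rule and, on general agendas, to overturn even unanimous judgments. Xia \cite{Xia} finds the probability of ties for many standard single-winner rules. Bisectors of points under polyhedral norms are studied in \cite{CJS,JJ}. These works fix the rule or the norm. Here the consensus is fixed, and the negative results hold for whole classes of metrics at once.

\subsection{Outline of paper and our contribution}

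Section~\ref{s:defs} gives the definitions. Throughout, the output is a ranking of at least two of the $m$ candidates, so we do not address the questions of \cite{HW1} about single-winner rules. Section~\ref{s:simplex} relates finite elections to the simplex.

The main results are in Section~\ref{s:large}. For $m\ge5$ and majority thresholds at or slightly above $1/2$, Proposition~\ref{p:neutral} gives one ball on which all large elections are tied, for every neutral metric and every symmetric monotone norm. It also treats $m=4$ for the $\ell^p$ norms with $p<\infty$, where the ball and the range of thresholds depend on the metric and on $p$. Hence the recommendations of \cite{HW1} do not ensure decisiveness (Corollary~\ref{c:large}). For these numbers of candidates and norms, the same construction shows that no metric, neutral or not, always keeps the Condorcet winner in first place (Proposition~\ref{p:winner}).

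Section~\ref{s:small} contains positive results for the $\ell^p$ norms with $p<\infty$. For every $m$ and every threshold, almost every metric gives a small tied set (Proposition~\ref{p:generic}). For three candidates and simple majorities, every metric does (Proposition~\ref{p:three}). Section~\ref{s:future} lists the remaining questions.

\section{Basic definitions}\label{s:defs}

Our terminology follows \cite{HW1,HW2}.

\begin{defn}
Let $C$ be a set of $m\ge3$ candidates, $L(C)$ the set of its rankings, and $M=m!$. The position of $c$ in $t\in L(C)$ is $\rk(t,c)$, the top position being $1$. An \textbf{election} with $n$ voters is a list $E=(t_1,\dots,t_n)$ of rankings. Its \textbf{vote distribution} $\D(E)$ is the vector of relative frequencies of the rankings. It lies in the simplex $\Delta$ of probability vectors on $L(C)$, whose corners we denote by $e_t$.

For $x\in\Delta$, let $q_{cc'}(x)$ be the mass of the rankings with $c$ above $c'$, and $q^+_{cc'}(x)$ the mass of those with $c$ at least two places above $c'$. In an election we write $n_{cc'}=n\,q_{cc'}(\D(E))$.
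\end{defn}

Open sets are relative to the affine hull of $\Delta$, and a \textbf{ball} is a nonempty open ball contained in $\Delta$.

\subsection{Consensus}

Fix a threshold $\alpha\in[1/2,1)$ and an integer $s$ with $2\le s\le m$.

\begin{defn}
Candidate $c$ \textbf{beats} $c'$ if $n_{cc'}>\alpha n$. An \textbf{$s$-ranking} is a list $r=(r_1,\dots,r_s)$ of distinct candidates. It determines the strict partial order
$$P(r)=\{(r_i,c): 1\le i\le s,\ c\notin\{r_1,\dots,r_i\}\}.$$
The \textbf{Condorcet ranking consensus} $\cond^{(\alpha,s)}$ assigns $r$ to the set $\cond_r$ of elections in which $c$ beats $c'$ for all $(c,c')\in P(r)$.
\end{defn}

\begin{remark}\label{r:opposite}
If $r\ne r'$, then there are $c,c'$ with $(c,c')\in P(r)$ and $(c',c)\in P(r')$. Take the entries at the first place where $r$ and $r'$ differ.
\end{remark}

\subsection{Distances}

\begin{defn}
Let $d$ be a real-valued metric on $L(C)$. It is \textbf{neutral} if it is unchanged by every renaming of the candidates. A family $N$ of norms, one on each $\mathbb R^n$, is \textbf{admissible} if each is invariant under permuting coordinates and nondecreasing in every coordinate on the nonnegative orthant. The \textbf{votewise distance} between elections with the same voters is
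$$d^N(E,E')=N\bigl(d(t_1,t_1'),\dots,d(t_n,t_n')\bigr).$$
The \textbf{score} of $r$ at $E$ is $|r|=\min_{E'\in\cond_r}d^N(E,E')$. The rule $\R(\cond^{(\alpha,s)},d^N)$ \textbf{selects} all $s$-rankings of least score, and $E$ is \textbf{tied} if there are at least two.
\end{defn}

\begin{eg}
Each $\ell^p$ norm, $1\le p\le\infty$, is admissible. The swap metric $d_K$, the discrete metric and Spearman's footrule are neutral.
\end{eg}

\section{Simplex rules}\label{s:simplex}

In this section $N=\ell^p$ with $1\le p<\infty$. Our rules need not be homogeneous, so we pass to their limits on the simplex. For Dodgson's rule this limit is due to Fishburn \cite{Fi}, and its linear programming form and rounding are treated in \cite{RSV,McD}. We use the same standard arguments.

\begin{defn}
A \textbf{plan} from $x\in\Delta$ is a nonnegative matrix $A=(A_{tt'})$ indexed by rankings, with row sums $x_t$. Its \textbf{target} is its vector of column sums, and its \textbf{cost} is $\sum A_{tt'}d(t,t')^p$. For a strict partial order $P$ on $C$, put
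$$K_P=\{y\in\Delta: q_{cc'}(y)\ge\alpha\text{ for all }(c,c')\in P\},$$
and let $F_P(x)$ be the least cost of a plan from $x$ with target in $K_P$. Write $K_r$ and $F_r$ when $P=P(r)$.

The \textbf{simplex rule} is $\overline R(x)=\arg\min_rF_r(x)$. Its \textbf{boundary} is the set of $x$ with $|\overline R(x)|\ge2$. The boundary is \textbf{large} if it contains a ball, and \textbf{small} otherwise.
\end{defn}

Thus $F_r(x)^{1/p}$ is the Wasserstein distance from $x$ to $K_r$, the closure of the consensus set of $r$. Let $\Lin(P)$ be the set of rankings extending $P$. The set $K_P$ contains $e_t$ for each $t\in\Lin(P)$, so it is nonempty. Linear programming duality gives
\begin{equation}\label{e:dual}
F_P(x)=\max_{\lambda\in[0,\infty)^P}\ \sum_t x_t\varphi_\lambda(t),
\end{equation}
where
$$\varphi_\lambda(t)=\min_{t'}\bigl(d(t,t')^p+\psi_\lambda(t')\bigr),\qquad
\psi_\lambda(t')=\sum_{(c,c')\in P}\lambda_{cc'}\bigl(\alpha-q_{cc'}(e_{t'})\bigr).$$
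The dual polyhedron does not depend on $x$, so $F_P$ is the maximum of finitely many linear functions.

\begin{prop}\label{p:round}
There is a constant $B$, depending only on $m,d,p$, such that at every election with $n$ voters and vote distribution $x$,
$$nF_r(x)\le|r|^p\le nF_r(x)+B.$$
\end{prop}

\begin{proof}
Every $E'\in\cond_r$ defines a plan with target in $K_r$, which gives the lower bound.

Conversely, take an optimal plan $A$. For all $t\ne t'$, change $\lfloor nA_{tt'}\rfloor$ ballots from $t$ to $t'$. Then $n_{cc'}\ge\alpha n-M^2$ for every $(c,c')\in P(r)$. While some such $c$ fails to beat $c'$, replace a ballot that has $c'$ above $c$ by a member of $\Lin(P(r))$. This raises $n_{cc'}$ and lowers no count belonging to $P(r)$. There are at most $m^2(M^2+1)$ replacements, each adding at most $(\max d)^p$ to the $p$th power of the distance.
\end{proof}

\begin{cor}\label{c:transfer}
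Let $R=\R(\cond^{(\alpha,s)},d^{\ell^p})$.
\begin{enumerate}[(i)]
\item If $R$ selects $r$ at all sufficiently large elections with distribution in a ball $U$, then $r\in\overline R(x)$ for all $x\in U$.
\item If $\overline R(x)=\{r\}$, then $R$ selects only $r$ at all sufficiently large elections with distribution sufficiently near $x$.
\item If the boundary of $\overline R$ is small, then $\overline R$ is a \textbf{hyperplane rule} \cite{MPR}: it is constant and single-valued on each open cell of a finite hyperplane arrangement. Moreover, $R$ is tied at a fraction $O(1/n)$ of the vote distributions of $n$ voters.
\end{enumerate}
\end{cor}

\begin{proof}
Parts (i) and (ii) follow from Proposition~\ref{p:round}, the continuity of the $F_r$ and the density of rational points.

For (iii), list the linear functions whose maxima are the $F_r$. Cut the interior of $\Delta$ along the hyperplanes where two distinct ones agree. On each open cell $Z$, each $F_r$ is a single linear function $f_r$ and $\overline R$ is constant. The boundary is small, so this constant value is a singleton $\{r_0\}$, and $f_r\ne f_{r_0}$ for $r\ne r_0$.

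Suppose that a tied election has distribution $x$ in the closure of $Z$. Some $r\ne r_0$ is selected, so $0\le(f_r-f_{r_0})(nx)\le B$. If the coefficients of $f_r-f_{r_0}$ are all equal, this is impossible for large $n$. Otherwise, fix all coordinates of the integer vector $nx$ except two with different coefficients. Only $O(1)$ solutions remain. This gives $O(n^{M-2})$ distributions out of $\Theta(n^{M-1})$.
\end{proof}

\section{Large boundaries}\label{s:large}

A familiar feature of Dodgson's rule is that a candidate may have to pass a bystander in order to reach a rival. When the output is a ranking, the contest with the bystander can change the result.

\begin{eg}\label{x:eleven}
Use $d_K$, the $\ell^1$ norm and $\alpha=1/2$. Consider the eleven ballots
$$5\times abuz,\qquad 2\times zbau,\qquad 2\times uzba,\qquad 2\times bzua.$$
Here $b$ is the Condorcet winner. Also $a$ beats $u$ and $u$ beats $z$, each by $7$ to $4$, while $z$ beats $a$ by $6$ to $5$. One swap cannot break this cycle, because $z$ is never immediately above $a$. Two swaps can change $zbau$ into either $bazu$ or $azbu$. The resulting majority orders are $bauz$ and $abuz$, so both are selected.
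\end{eg}

We now show that every neutral metric offers a similar choice, and that the resulting tie survives perturbation of the election.

\subsection{Long moves}

Let $m\ge4$ and let $d$ be any metric on $L(C)$.

\begin{defn}
A \textbf{move} is an ordered pair $(t,t')$ of rankings, and it costs $d(t,t')$. In it, $c$ \textbf{overtakes} $c'$ if $c$ is below $c'$ in $t$ and above $c'$ in $t'$. The move is \textbf{long} if $|\rk(t,c)-\rk(t',c)|\ge2$ for some $c$. Let $\omega$ be the least cost of a long move, and $\delta$ the least nonzero value of $d$.
\end{defn}

\begin{remark}\label{r:long}
Two candidates who are at least two places apart cannot change order if each moves by at most one place. So a move that reverses a nonadjacent pair is long, and costs at least $\omega$.
\end{remark}

\begin{defn}
Let $a,b,z$ be distinct candidates, and let $t$ have $z$ at least two places above $a$. Then $t$ has \textbf{type A} if there is a move from $t$ of cost $\omega$ in which $a$ overtakes both $z$ and $b$. It has \textbf{type B} if there is a move from $t$ of cost $\omega$ in which $a$ overtakes $z$ and does not overtake $b$. A ranking may have both types.
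\end{defn}

\begin{prop}\label{p:types}
\leavevmode
\begin{enumerate}[(i)]
\item For some choice of $a,b,z$ there is a ranking of type A.
\item If $d$ is neutral, then both types occur for every choice of $a,b,z$. Whether a ranking has a given type then depends only on the positions of $a,b,z$ in it.
\end{enumerate}
\end{prop}

\begin{proof}
Choose a long move $(t,t')$ of cost $\omega$. Since $d$ is symmetric, we may assume that some candidate $a$ rises by at least two places. Then $a$ overtakes at least two candidates. Let $z$ be the highest of them in $t$, and let $b$ be another. Since $b$ lies between $z$ and $a$, the ranking $t$ has type A.

Now let $d$ be neutral. Renaming the candidates shows that types depend only on the three positions, and that it suffices to find type B for one choice of names. If some $c\ne a$ is not overtaken by $a$ in $(t,t')$, then $t$ has type B with $c$ in the role of $b$. Otherwise $a$ is last in $t$ and first in $t'$. The move $(t',t)$ then has cost $\omega$ and sends the top candidate to the bottom. So $t'$ has type B, with its first, third and fourth candidates in the roles of $z$, $a$ and $b$.
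\end{proof}

\subsection{A sufficient condition for selection}

Given $a,b,z$, name the other candidates so that
$$\rho_B=b\,a\,u\,z\quad(m=4),\qquad \rho_B=b\,a\,u\,v\,z\,y_1\cdots y_{m-5}\quad(m\ge5)$$
is a ranking of $C$. Let $\rho_A$ be $\rho_B$ with its first two entries exchanged. Let $r_A$ and $r_B$ be the initial $s$-rankings of $\rho_A$ and $\rho_B$.

A pair $(c,c')$ is \textbf{ordinary} if $c$ is above $c'$ in $\rho_B$ and the pair is neither $(b,a)$ nor $(a,z)$. The \textbf{guard} pairs are $(u,z)$ and all $(a,c)$ with $c\notin\{a,b,z\}$. For $x\in\Delta$ put
$$\kappa=\alpha-q_{az}(x),\qquad \nu=q_{za}(x)-q^+_{za}(x).$$
Thus $\kappa$ is the deficit of $a$ against $z$, and $\nu$ is the mass of the rankings with $z$ immediately above $a$. For a set $T$ of rankings, consider the following conditions on $x$:
\begin{align}
&q_{ba}>\alpha+\nu\quad\text{and}\quad q_{ab}>q_{az}+2\nu;\tag{C1}\\
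&q_{cc'}>\alpha+\kappa\quad\text{for every ordinary pair};\tag{C2}\\
&x_t>\kappa\quad\text{for every }t\in T;\tag{C3}\\
&q^+_{cc'}>\tfrac12+\kappa\quad\text{for every guard pair}.\tag{C4}
\end{align}
When $N=\ell^p$ with $p<\infty$, there is a substitute for the last condition:
\begin{equation}
(q_{cc'}-\tfrac12)\,\delta^p>\kappa\,\omega^p\quad\text{for every guard pair}.\tag{C4$'$}
\end{equation}

\begin{prop}\label{p:criterion}
Suppose that (C1)--(C4) hold on the closure of a ball $U$. There is an $n_0$, independent of $d$, $N$ and $s$, such that the following hold at every election $E$ with $n\ge n_0$ voters and $\D(E)\in U$, for every admissible $N$.
\begin{enumerate}[(i)]
\item Candidate $b$ beats every other candidate.
\item If $T$ contains a ranking of type A, then $\R(\cond^{(\alpha,s)},d^N)$ selects $r_A$.
\item If $T$ contains a ranking of type B, then it selects $r_B$.
\end{enumerate}
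For $N=\ell^p$ with $p<\infty$, the same is true with (C4$'$) in place of (C4), but $n_0$ may then depend on $d$ and $p$.
\end{prop}

\begin{proof}
Part (i) follows from (C1) and (C2). Let $Q=\lfloor\alpha n\rfloor+1$ be the number of votes needed to beat a candidate. Put $k=Q-n_{az}$, so that $\kappa n<k\le\kappa n+1$, and put $\ell=\nu n$. By (C1),
\begin{equation}\label{e:counts}
n_{ba}-\ell\ge Q,\qquad n_{ab}-2\ell>n_{az}.
\end{equation}
Adding these gives $n-3\ell>Q+n_{az}$. Since $2Q>n$, it follows that $k>3\ell\ge0$. By (C3), each ranking in $T$ is cast by at least $k$ voters.

By compactness, (C2) and (C4) hold on $U$ with uniform slack. So for $n\ge n_0$ we have
\begin{equation}\label{e:slack}
n_{cc'}-k\ge Q\ \text{ for ordinary pairs},\qquad
n\,q^+_{cc'}-\frac n2\ge k\ \text{ for guard pairs}.
\end{equation}
Under (C4$'$), the second inequality is replaced by $(n_{cc'}-n/2)\delta^p\ge k\omega^p$.

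For a voter $i$ who ranks $z$ above $a$, let $w_i$ be the least cost of a move from $t_i$ in which $a$ overtakes $z$. Call $i$ \emph{cheap} if $w_i<\omega$. By Remark~\ref{r:long}, the number $h$ of cheap voters is at most $\ell$. Let $\mathbf w\in\mathbb R^n$ consist of the $h$ numbers $w_i$ of the cheap voters, $k-h$ copies of $\omega$, and $n-k$ zeros.

\emph{Every $s$-ranking has score at least $N(\mathbf w)$.} Let $E'\in\cond_r$. Since $s\ge2$, there is a first entry $c$ of $r$ different from $b$. In $E'$ it beats every other candidate, except possibly $b$.

Suppose that $c=a$. Then $a$ beats $z$ in $E'$, so there are $k$ voters on whose ballots $a$ has overtaken $z$. The cheap ones among them pay at least their own entries of $\mathbf w$. Each of the others pays at least $\omega$, which bounds every remaining entry. After a permutation, the vector of costs therefore dominates $\mathbf w$ coordinatewise. Admissibility gives $d^N(E,E')\ge N(\mathbf w)$.

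Suppose that $c\ne a$. If $c=z$ then $z$ beats $u$ in $E'$, and otherwise $c$ beats $a$. In either case some guard pair is supported by fewer than $n/2$ voters in $E'$. By \eqref{e:slack} and Remark~\ref{r:long}, at least $k$ voters have each paid at least $\omega$, and the costs again dominate $\mathbf w$. Under (C4$'$) we use instead that each changed ballot costs at least $\delta$. This gives $d^N(E,E')^p\ge k\omega^p\ge N(\mathbf w)^p$.

\emph{The bound is attained.} Let each cheap voter make a move of cost $w_i$ in which $a$ overtakes $z$. Choose $t\in T$ of the type in question. The voters casting $t$ are not cheap. Let $k-h$ of them make the move of cost $\omega$ provided by that type. The resulting election $E'$, whose counts we write as $n'_{cc'}$, is at distance $N(\mathbf w)$ from $E$.

We have $n'_{az}=Q$. Only $k$ ballots have changed, so $n'_{cc'}\ge Q$ for every ordinary pair by \eqref{e:slack}. It remains to compare $a$ and $b$. For type A, \eqref{e:counts} gives
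$$n'_{ab}\ge n_{ab}+(k-h)-h\ge n_{ab}-2\ell+k>n_{az}+k=Q,$$
so $E'\in\cond_{r_A}$. For type B, only the cheap voters can move $a$ past $b$. Hence $n'_{ba}\ge n_{ba}-\ell\ge Q$, and $E'\in\cond_{r_B}$.
\end{proof}

\subsection{Construction of the ball}

\begin{prop}\label{p:ball}
Let $T$ be a set of rankings that is closed under reversal, and in each of which $a$ and $z$ are nonadjacent. Let
$$0<\theta\le\frac1{10|T|+35},\qquad \frac12\le\alpha<\frac{1+\theta}2.$$
If $m\ge5$, there is a ball on whose closure (C1)--(C4) hold. If $m=4$, there is a ball on whose closure (C1)--(C3) and (C4$'$) hold, provided that $\theta$ is small enough in terms of $d$ and $p$.
\end{prop}

\begin{proof}
For $m\ge5$, let $x^0$ be the distribution of the eight ballots
$$4\times abuvz,\qquad zbavu,\qquad zbauv,\qquad ubzva,\qquad uvzba,$$
each followed by $y_1\cdots y_{m-5}$. The pairwise counts are as follows.
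$$\begin{array}{c|cc|cccccccc}
cc'&ab&az&au&av&bu&bv&bz&uv&uz&vz\\\hline
n_{cc'}&4&4&6&6&6&7&5&7&6&5
\end{array}$$
Pairs involving some $y_i$ are unanimous. The guard pairs $(a,u)$, $(a,v)$ and $(u,z)$ are supported with a gap of at least two places on $5$, $5$ and $6$ ballots, and each $(a,y_i)$ on at least $6$. Thus $q_{cc'}(x^0)\ge5/8$ for ordinary pairs, and $q^+_{cc'}(x^0)\ge5/8$ for guard pairs.

For $m=4$, let $x^0$ be the distribution of the six ballots
$$3\times abuz,\qquad zbau,\qquad uzba,\qquad bzua.$$
The ordinary pairs $au,bu,bz,uz$ have counts $4,5,4,4$, so $q_{cc'}(x^0)\ge2/3$ for each of them. They include both guard pairs.

In both cases $q_{ab}(x^0)=q_{az}(x^0)=1/2$, and no ballot has $z$ immediately above $a$. Choose a ranking $\sigma$ beginning $zuab$ and a ranking $\tau$ beginning $zbau$, and put
$$x=\bigl(1-(2|T|+3)\theta\bigr)x^0+2\theta\sum_{t\in T}e_t+\theta e_\sigma+2\theta e_\tau .$$
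Since $T$ is closed under reversal, its members split evenly on every pair. At $x$ we therefore have
$$\nu=0,\qquad q_{az}=\frac{1-3\theta}2,\qquad q_{ab}=\frac{1-\theta}2,\qquad q_{ba}=\frac{1+\theta}2,\qquad\kappa<2\theta.$$
This gives (C1) and (C3). The upper bound on $\theta$ is equivalent to the first inequality in
$$\frac58\bigl(1-(2|T|+3)\theta\bigr)\ge\frac{1+5\theta}2>\alpha+\kappa.$$
Hence (C2) holds, and so does (C4) when $m\ge5$. When $m=4$, condition (C4$'$) holds as soon as
$$\Bigl(\frac23\bigl(1-(2|T|+3)\theta\bigr)-\frac12\Bigr)\delta^p\ge2\theta\omega^p,$$
which is true for small $\theta$.

All the conditions are strict linear inequalities. They therefore hold at an interior point of $\Delta$ near $x$, and on a closed ball around that point.
\end{proof}

\subsection{Neutral metrics}

We can now prove the main result.

\begin{prop}\label{p:neutral}
In each case below there are a ball $U$ and an $n_0$ with the following property. For all $2\le s\le m$, the rule $\R(\cond^{(\alpha,s)},d^N)$ selects both $r_A$ and $r_B$ at every election with at least $n_0$ voters and distribution in $U$.
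\begin{enumerate}[(i)]
\item $m\ge5$ and $\frac12\le\alpha<\frac12+\frac1{20m^3+70}$. The same $U$ and $n_0$ serve for \textbf{every} neutral metric $d$ and \textbf{every} admissible $N$.
\item $m\ge5$, $\frac12\le\alpha<\frac12+\frac1{150}$, and $d$ is a given neutral metric. The same $U$ and $n_0$ serve for every admissible $N$.
\item $m=4$, $d$ is a given neutral metric, $N=\ell^p$ with $1\le p<\infty$, and $\frac12\le\alpha<\alpha_0$, where $\alpha_0>\frac12$ depends on $d$ and $p$.
\end{enumerate}
\end{prop}

\begin{proof}
Fix $a,b,z$. For (i), consider each placement of these three candidates with $z$ at least two places above $a$. Put one ranking with that placement into $T$, together with its reverse. Then $|T|\le m^3$. By Proposition~\ref{p:types}(ii), $T$ contains both types for every neutral metric. Apply Proposition~\ref{p:ball} with $\theta=1/(10m^3+35)$, and then Proposition~\ref{p:criterion}.

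For (ii) and (iii), let $T$ consist of one ranking of each type for $d$ and their reverses, so that $|T|\le4$. Argue in the same way, with $\theta=1/75$ in (ii) and with $\theta$ sufficiently small in (iii).
\end{proof}

\begin{cor}\label{c:large}
Let $m\ge4$, $2\le s\le m$ and $1\le p<\infty$. For every neutral metric, the simplex rule has a large boundary when $\alpha=1/2$, and when $\alpha$ is sufficiently close to $1/2$. If $m\ge5$, every $\alpha\in[\frac12,\frac12+\frac1{150})$ is sufficiently close.
\end{cor}

\begin{proof}
Combine Proposition~\ref{p:neutral} with Corollary~\ref{c:transfer}(i).
\end{proof}

\begin{remark}
For $\alpha>1/2$ the compact sets $K_r$ are pairwise disjoint, by Remark~\ref{r:opposite}. They are convex, they contain corners of $\Delta$, and the consensus is neutral. So $\cond^{(0.505,s)}$ meets all the recommendations of \cite[Section 7]{HW1}. Yet for $m\ge5$ no neutral metric gives it a small boundary, for any finite $p$.
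\end{remark}

\begin{remark}
The two tied outcomes disagree about first place. In case (i), draw the vote distribution of $n$ voters uniformly at random. The lower limit of the probability of such a tie is then at least $\operatorname{vol}U/\operatorname{vol}\Delta$, whatever the neutral metric and the admissible norm. If the ballots are instead drawn independently from a distribution in $U$, the probability tends to $1$.
\end{remark}

\subsection{Arbitrary metrics}

Neutrality was needed to obtain both types for the same three candidates. Type A alone has the following consequence.

\begin{prop}\label{p:winner}
Let $d$ be any metric, $\alpha=1/2$ and $2\le s\le m$. Suppose either that $m\ge5$ and $N$ is admissible, or that $m=4$ and $N=\ell^p$ with $1\le p<\infty$. Then there is a ball $U$ such that every sufficiently large election with distribution in $U$ has a Condorcet winner, and $\R(\cond^{(1/2,s)},d^N)$ selects an $s$-ranking with that candidate in second place.
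\end{prop}

\begin{proof}
Choose $a,b,z$ and a ranking of type A by Proposition~\ref{p:types}(i). Let $T$ consist of this ranking and its reverse. Apply Proposition~\ref{p:ball} and Proposition~\ref{p:criterion}(i),(ii).
\end{proof}

\begin{cor}
Let $m\ge5$. A social welfare rule whose selected rankings always begin with the Condorcet winner, when there is one, is not of the form $\R(\cond^{(1/2,m)},d^N)$ for any metric $d$ and admissible $N$.
\end{cor}

This applies to Kemeny's rule and to ranked pairs, although both return the majority relation whenever it is a linear order.

\section{Small boundaries and hyperplane rules}\label{s:small}

We now show that the ties are due to the neutrality of the metric, and not to the consensus alone. Again $N=\ell^p$ with $1\le p<\infty$. The first step is that two scores can agree on a ball only because of constraints that they share.

\begin{prop}\label{p:shared}
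Let $d$ be a metric and let $P_1,P_2$ be strict partial orders. Suppose that $F_{P_1}(x)=F_{P_2}(x)=\sum_tx_t\varphi(t)$ on a ball $U$. Then there is a strict partial order $P\subseteq P_1\cap P_2$ such that $F_P=F_{P_1}$ on $U$, and $\Lin(P)$ is the set of minimizers of $\varphi$.
\end{prop}

\begin{proof}
Fix $x\in U$ and let $\lambda$ attain the maximum in \eqref{e:dual} for $P_1$. The linear function with coefficients $\varphi-\varphi_\lambda$ is nonnegative on $U$ and zero at $x$. It therefore vanishes on $\Delta$, so $\varphi=\varphi_\lambda$.

Let $P\subseteq P_1$ be the transitive closure of the support of $\lambda$. We have $\psi_\lambda(t')\ge-(1-\alpha)\sum\lambda_{cc'}$, with equality exactly when $t'\in\Lin(P)$. Since $d(t,t')>0$ for $t\ne t'$, the minimizers of $\varphi_\lambda$ are also exactly the members of $\Lin(P)$.

The same argument for $P_2$ gives $P'\subseteq P_2$ with $\Lin(P')=\Lin(P)$. A partial order is the intersection of its linear extensions, so $P'=P$. Finally, $\lambda$ is supported in $P$, so \eqref{e:dual} gives $F_P\ge F_{P_1}$ on $U$. The reverse inequality holds because $P\subseteq P_1$.
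\end{proof}

\begin{defn}
Given $\alpha$ and $p$, a metric $d$ is \textbf{generic} if the $\binom M2$ numbers $d(t,t')^p$, one for each unordered pair of distinct rankings, are linearly independent over the field $\Q(\alpha)$.
\end{defn}

\begin{remark}
The metrics form a convex cone with nonempty interior in $\mathbb R^{\binom M2}$, and those that are not generic lie in countably many null sets. So almost every metric is generic, and generic metrics exist arbitrarily near any given metric.
\end{remark}

\begin{prop}\label{p:generic}
Let $2\le s\le m$, $1/2\le\alpha<1$ and $1\le p<\infty$. If $d$ is generic, then the simplex rule has a small boundary, and hence is a hyperplane rule.
\end{prop}

\begin{proof}
We first show that, for rational $x$ and any $P$, the optimal plan for $F_P(x)$ is unique. Otherwise the polytope of feasible plans has distinct optimal vertices $A$ and $A'$. Their entries lie in $\Q(\alpha)$ and their costs agree. By genericity, $D=A-A'$ satisfies $D_{tt'}+D_{t't}=0$ for all $t\ne t'$. Since $D\ne0$ has zero row sums, it has a nonzero entry off the diagonal. So $A_{tt'}>0$ and $A'_{t't}>0$ for some $t\ne t'$. The optimal plan $(A+A')/2$ then moves mass in both directions between $t$ and $t'$. Cancelling equal amounts preserves its target and lowers its cost, a contradiction.

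Now suppose that the boundary is large. The $F_r$ are piecewise linear, so there are $r\ne r'$ such that $F_r$ and $F_{r'}$ equal the same linear function $\sum_t x_t\varphi(t)$ on some ball $U$. Take $P\subseteq P(r)\cap P(r')$ from Proposition~\ref{p:shared}.

For rational $x\in U$, optimal plans for $F_r(x)$ and $F_{r'}(x)$ are both optimal for $F_P(x)$. They therefore coincide with the unique such plan $A(x)$, whose target $y(x)$ lies in $K_r\cap K_{r'}$. Take $c,c'$ as in Remark~\ref{r:opposite}. Both $q_{cc'}(y(x))$ and $q_{c'c}(y(x))$ are at least $\alpha$. This forces $\alpha=1/2$ and
\begin{equation}\label{e:half}
q_{cc'}(y(x))=\tfrac12\qquad\text{for all rational }x\in U.
\end{equation}

The candidates $c,c'$ are incomparable in $P$. Choose $t,t'\in\Lin(P)$ with $c$ above $c'$ in $t$ and below $c'$ in $t'$, and fix a rational $x\in U$. The plan $A(x)$ moves no mass away from $t'$, since leaving that mass in place would cost less and would keep the target in $K_P$. Thus $A(x)_{t't'}=x_{t'}>0$.

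For a small rational $\varepsilon>0$, transfer $\varepsilon$ from the entry $(t',t')$ of $A(x)$ to the entry $(t,t)$. This gives a plan from $x'=x+\varepsilon(e_t-e_{t'})\in U$ with the same cost and with target in $K_P$. Since $\varphi(t)=\varphi(t')$, we have $F_P(x')=F_P(x)$, so this plan is $A(x')$. But then $q_{cc'}(y(x'))=1/2+\varepsilon$, contrary to \eqref{e:half}.
\end{proof}

\begin{cor}\label{c:price}
Let $m\ge4$, $2\le s\le m$, $\alpha=1/2$ and $1\le p<\infty$, and let $d$ be generic. Then there is a ball such that every sufficiently large election with distribution in it has a Condorcet winner, and the \emph{unique} selected $s$-ranking puts that candidate second.
\end{cor}

\begin{proof}
By Corollary~\ref{c:transfer}(i), $r_A\in\overline R(x)$ throughout the ball of Proposition~\ref{p:winner}. By Proposition~\ref{p:generic}, $\overline R(x)=\{r_A\}$ at some point of that ball. Apply Corollary~\ref{c:transfer}(ii).
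\end{proof}

Finally, the assumption of four candidates in Corollary~\ref{c:large} is necessary.

\begin{prop}\label{p:three}
Let $m=3$, $s\in\{2,3\}$, $\alpha=1/2$ and $1\le p<\infty$. For every metric, the simplex rule has a small boundary.
\end{prop}

\begin{proof}
Each $P(r)$ is now a linear order. If the strict majority relation at $x$ is a linear order, then exactly one $F_r(x)$ is zero, and there is no tie. So a large boundary would contain a ball $U$ on which the strict majority relation is a fixed cycle.

Let $P_i$ consist of the reverse of the $i$th arc of this cycle, and put $G_i=F_{P_i}$ for $i=1,2,3$. These functions are positive on $U$. After shrinking $U$, we may assume that they are linear there. No two coincide on $U$, since Proposition~\ref{p:shared} would then make both equal to $F_\emptyset=0$. So, after renumbering, there is an $x\in U$ with $G_1(x)<\min\{G_2(x),G_3(x)\}$.

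The target of an optimal plan for $G_1(x)$ lies in neither $K_{P_2}$ nor $K_{P_3}$. It therefore lies in $K_r$, where $P(r)$ is the cycle with its first arc reversed. Hence $F_r(x)\le G_1(x)$. Every other linear order contains $P_2$ or $P_3$, so $F_{r'}(x)>G_1(x)$ for $r'\ne r$. Thus $x$ is not in the boundary, a contradiction.
\end{proof}

\begin{cor}
Let $m\ge3$, $2\le s\le m$, $\alpha=1/2$ and $1\le p<\infty$, and let $d$ be neutral. The simplex rule has a small boundary if and only if $m=3$.
\end{cor}

\section{Discussion and future work}\label{s:future}

For simple majorities, at least four candidates and an $\ell^p$ norm with $p<\infty$, the choice of metric for the nearest Condorcet ranking has the following consequences.
\begin{itemize}
\item A neutral metric leaves first place undecided on a ball, although a Condorcet winner exists there.
\item An arbitrarily small perturbation of the metric reduces the fraction of tied vote distributions to $O(1/n)$.
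\item A generic metric achieves this while sometimes ranking the Condorcet winner second outright.
\end{itemize}
In particular, replacing $\ell^1$ by a strictly convex norm on the voters' costs does not remove the ties. Nor does separating the consensus sets by a threshold slightly above $1/2$.

We have not optimized the range of thresholds. Under unanimity, every metric gives a hyperplane rule for finite $p$ \cite{HW1}. It would be interesting to know the largest threshold below which every neutral metric fails. We also do not know whether the result for four candidates extends to all admissible norms.

The balls constructed here have small volume, and we make no claim that ties are frequent in practice. For a specific metric such as $d_K$, the boundary is a finite union of polytopes, so its volume could be computed for small $m$. A further question is how many rankings can be tied throughout a ball as $m$ grows.

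\end{document}
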